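# On the limits of greedy neural network algorithms in $L_q$, $1<q<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for algorithms that build a two-layer network one unit at a time and choose each unit greedily in the $L_q$ norm, $1<q<2$. The bounds are worst-case over the Sobolev class $W_2^r$ on the unit ball of $\mathbf R^d$, $d\ge2$. The first concerns the step size $1/n$ and holds for the usual sigmoidal, bump-shaped and rectified power activations. It shows that the rate $n^{-r/d+\varepsilon}$ stated by Meir and Maiorov for this algorithm fails when $r$ is near $d/2$, and for all $r$ when $q\le4/3$. For sigmoids, $r=(d+1)/2$ and a large enough weight bound, it gives the exact order $n^{-(1-1/q)}$. The second bound also covers line search, refitting of all output weights, and the Chebyshev greedy algorithm with normalized units. It holds for a smaller class of activations, which includes B-splines and rectified powers of degree $k\ge 1$ with $k>r-1/2$. For fixed $q$, $r$ and activation, it determines the convergence exponent of these algorithms to be $2(1-1/q)(r/d)(1+O(1/d))$.

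## 1 Introduction and background

An incremental algorithm replaces the training of a large network by a sequence of small problems, each of which introduces one hidden unit. The loss in these problems need not be quadratic. The $L_q$ losses with $q<2$ are natural alternatives, since they are less sensitive to outliers. We ask how many additional units such a choice can cost.

Jones [7] and Barron [1] obtained the rate $n^{-1/2}$ for targets in the closed convex hull of a bounded subset of a Hilbert space, and Barron *et al.* [2] extended the analysis to interpolation spaces. In $L_q$, $1<q<2$, Donahue *et al.* [5] obtained the rate $n^{-(1-1/q)}$. Temlyakov [12] proved the same rate for several other algorithms, including the Chebyshev greedy algorithm. More recently, Siegel and Xu [11] and Li [8] derived bounds in terms of the metric entropy of the convex hull.

Meir and Maiorov [10] carried the theory from convex hulls to Sobolev classes, and asked whether incremental algorithms are optimal for every $q$. For $q\le2$ and $r<d/2$, their Theorem 4.1 states the nearly optimal rate $n^{-r/d+\varepsilon}$ for the algorithm that minimizes the $L_q$ error exactly at each stage. The argument sketched for this case is Hölder's inequality. It controls the $L_q$ error of a network trained in $L_2$, but says nothing about a network trained in $L_q$.

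The published lower bounds that we know of do not decide the matter. The rate $n^{-(1-1/q)}$ is sharp for general sets [5], but there even the best approximation is that slow. Other examples use bases or specially built dictionaries [3][4][13]. For neural networks good approximants exist, so one has to show that the algorithm misses them.

We give two constructions in which it does. For the step size $1/n$, Theorem 3.2 shows that the exponent tends to zero as $q\to1$. It also shows that, for sigmoids and rectified powers, the rate of Donahue *et al.* is attained on a Sobolev class. Thus the case $q<2$ of [10, Theorem 4.1] is false as stated, although it is true for training in $L_2$. For certain activations that vanish on a half-line, Theorem 4.1 shows that optimized steps and full refitting do not repair the loss: in high dimension, only the fraction $2(1-1/q)+O(1/d)$ of the exponent $r/d$ remains.

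Both targets consist of a *hidden part*, which is nearly uncorrelated with every unit, and a *decoy*, which keeps the algorithm occupied. Oscillating radial functions, from which we build the hidden part, are familiar hard examples for shallow networks [6]. Targets on which a greedy algorithm exhausts one block before reaching another appear, for bases, in [4]. The work here lies in making such a decoy beat every competing unit, whatever its weights.

## 2 Problem statement

Let $K$ be the closed unit ball of $\mathbf R^d$, $d\ge2$. Fix $1<q\le2$ and put $q'=q/(q-1)$. We write $\|\cdot\|_q$ for the norm of $L_q(K)$, $\langle f,g\rangle=\int_Kfg$, and $t^{\langle s\rangle}=|t|^s\operatorname{sgn}t$. For real $r>0$, the class $W_2^r$ consists of the restrictions to $K$ of the functions in the unit ball of $H^r(\mathbf R^d)$. Positive constants $c,C$ depend only on $d,q,r$ and the activation $\sigma$.

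A *unit* is a function $g(x)=w\,\sigma(a\cdot x+b)$ with arbitrary $w,b\in\mathbf R$ and $a\in\mathbf R^d$. For $0<\eta\le\infty$, let $\mathcal H_\eta$ be the set of units with $\|g\|_q\le\eta$. Throughout, $\sigma$ is of one of three types, each with its own index $\rho$.

| Type | Assumption on $\sigma$ | Examples | $\rho$ |
|---|---|---|---|
| B | bounded, integrable, $\int\sigma\ne0$, finitely many intervals of monotonicity | Gaussian, B-splines of degree $\ge1$ | $\frac{d+1}2-\frac1q$ |
| S | bounded and monotone | logistic, $\tanh$ | $\frac{d+1}2$ |
| P | $\sigma(t)=t_+^k$, $k=0,1,2,\dots$ | threshold, ReLU | $\frac{d+1}2+k$ |

For types B and S we also require that $\sigma$ be $C^\infty$ and non-constant on some interval. Type B corresponds to the activations of finite norm used in [10].

All algorithms start from $h_0=0$.

**Fixed step algorithm** [5][10]. Set
$$h_n=(1-1/n)\,h_{n-1}+g_n/n,\tag{1}$$
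where $g_n\in\mathcal H_\eta$ minimizes $\|f-h_n\|_q$. The bound $\eta$ may depend on the total number $N$ of stages.

**Descent algorithms.** At stage $n$, take any set $U_n$ with
$$h_{n-1}\in U_n\subset\operatorname{span}\{g_1,\dots,g_{n-1}\},$$
and let $h_n$ be a best $L_q$ approximation to $f$ from $U_n+\mathbf Rg_n$. The unit $g_n$ is selected by one of two rules.

- **(E)** It minimizes the resulting error $\|f-h_n\|_q$.
- **(C)** It maximizes $|\langle(f-h_{n-1})^{\langle q-1\rangle},g\rangle|$ over units with $\|g\|_q=1$.

The choice $U_n=\mathbf Rh_{n-1}$ is *line search*, and taking the whole span is *full refitting*. Full refitting with rule (C) is the Chebyshev greedy algorithm [12]. All our bounds hold for every sequence that obeys these rules. In particular, the lower bounds exploit neither tolerances nor tie-breaking.

Our benchmark is the exponent
$$\gamma_0=\frac r{q'\rho}.$$
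The following upper bound combines known arguments [2][5][9][10][12]. We include the proof so that upper and lower bounds refer to the same setting.

**Proposition 2.1** *Let $0<r<\rho$; for types S and P, $r=\rho$ is also allowed. Consider the fixed step algorithm with $\eta\ge CN^{1/q'-\gamma_0}$, or any descent algorithm with $\mathbf Rh_{n-1}\subset U_n$ for all $n$. Then $\|f-h_N\|_q\le CN^{-\gamma_0}$ for every $f\in W_2^r$.*

**Proof** Extend $f$ to $\mathbf R^d$, and let $h$ be its part with frequencies $|\xi|\le R=N^{1/(q'\rho)}$. Then $\Delta=\|f-h\|_q\le CR^{-r}$. We first show that $h\in\overline{\mathrm{co}}\,\mathcal H_{\eta_0}$ with $\eta_0=CR^{\rho-r}=CN^{1/q'-\gamma_0}$.

For type P we use [9, Theorem 1]. It states that, on $K$, the unit ball of $H^{(d+1)/2+k}$ lies in the $L_2$-closed convex hull of the functions $\pm C(\omega\cdot x+b)_+^k$, $|\omega|=1$, $|b|\le1$. The claim follows because $\|h\|_{H^\rho}\le CR^{\rho-r}$. Type S reduces to $k=0$, since constants are units and steep sigmoids converge to step functions.

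For type B, split $h$ into dyadic pieces $u_j$, $j\ge0$, with spectrum in $|\xi|\le2^j$. Fourier inversion in polar coordinates gives
$$u_j(x)=\int_{S^{d-1}}F_\omega(\omega\cdot x)\,d\omega,\qquad\int\|F_\omega\|_{L_2(\mathbf R)}^2d\omega\le C2^{j(d-1)}\|u_j\|_{L_2(\mathbf R^d)}^2,$$
where $F_\omega$ has spectrum in $[-2^j,2^j]$. Since $\hat\sigma(0)\ne0$, for $a=C2^j$ we can write $F_\omega(t)=\int\tilde F_\omega(b)\,a\sigma(a(t-b))\,db$ with $\|\tilde F_\omega\|_{L_2}\le C\|F_\omega\|_{L_2}$. The assumptions imply $|\sigma(t)|\le C/(1+|t|)$, so the unit $a\sigma(a(\omega\cdot x-b))$ has norm at most $Ca^{1/q'}/(1+|b|)$. By Cauchy–Schwarz, $u_j$ lies in the closed convex hull of the units of norm at most $C2^{j\rho}\|u_j\|_{L_2}$. Summation over $j$ proves the claim.

Now put $T_n=n(f-h_n)$. Let $g$ maximize $\langle T_{n-1}^{\langle q-1\rangle},g\rangle$ over $\mathcal H_{\eta_0}$, using a maximizing sequence if necessary. Under rule (C), take $g$ to be a multiple of $g_n$. Then $\langle T_{n-1}^{\langle q-1\rangle},h-g\rangle\le0$. The inequality $|s+t|^q\le|s|^q+qs^{\langle q-1\rangle}t+2|t|^q$ gives
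$$\|T_n\|_q\le\|T_{n-1}+h-g\|_q+\Delta\le\big(\|T_{n-1}\|_q^q+(4\eta_0)^q\big)^{1/q}+\Delta .$$
By induction and Minkowski's inequality, $\|T_n\|_q\le n\Delta+4\eta_0n^{1/q}$. Take $n=N$. ∎

For type B and $q=2$ we have $\gamma_0=r/d$, the rate of [10]. By Hölder's inequality, a network trained in $L_2$ has this rate in every $L_q$ with $q<2$.

## 3 Lower bound for fixed step sizes

We begin with an elementary inequality. Suppose that a residual $e$ vanishes on a set $A$, and put $\Omega=A\cup\{e\ne0\}$. By convexity, every $v\in L_q$ satisfies
$$\|e\|_q^q-\int_\Omega|e-v|^q\ \le\ q\,\langle e^{\langle q-1\rangle},v\rangle-\int_A|v|^q.\tag{2}$$
A small correction is thus charged at the power $q$, rather than $2$, wherever the fit is already exact.

Let $D_0$ be the open ball of radius $1/4$ about the origin. It occupies at most a quarter of every hyperplane section of $K$. Hence every unit satisfies
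$$\int_{K\setminus D_0}|g|^q\ge\tfrac34\|g\|_q^q.\tag{3}$$
The hidden part of our targets is supported in $D_0$.

**Lemma 3.1** *For every large $R$ there is $\psi\in C_c^\infty(D_0)$, with $c\le\|\psi\|_{q'}\le C$, that has the following properties.*

*(a) For a suitable constant $c_1>0$, the function $f_R=c_1R^{-r}\psi^{\langle q'-1\rangle}$ has $H^r$ norm at most $1/2$.*

*(b) Every unit $g(x)=G(\omega\cdot x)$, $|\omega|=1$, satisfies*
$$|\langle\psi,g\rangle|\le C\,\omega_d^2\,R^{-\rho}\,\|g\|_q,\tag{4}$$
*where $\omega_d$ is the last coordinate of $\omega$.*

Note that $\|f_R\|_q\ge cR^{-r}$ and $f_R^{\langle q-1\rangle}=(c_1R^{-r})^{q-1}\psi$.

**Proof** Put $m=k+1$ for type P and $m=1$ otherwise. Let $\nu=1/(5m+15)$ and $\tau=\nu/R$. Let $\chi(x)=\exp(-1/(1-64|x|^2))$ for $|x|<1/8$, and $\chi(x)=0$ elsewhere. Let $p$ be the $1$-periodic extension of the difference of two disjoint translates of a one-dimensional bump of the same kind, both supported in $[0,\nu]$. Then $p$ has mean zero, and $\chi^s$ and $p^{\langle s\rangle}$ are smooth for every $s>0$. Define
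$$\psi_0(x)=\chi(x)\,p\big(R|x+2\mathbf e_d|^2\big),\qquad\psi(x)=\sum_{i=0}^{m+2}(-1)^i\binom{m+2}i\psi_0(x+i\tau\mathbf e_d),$$
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

The summands have disjoint supports. Indeed, suppose that $y$ and $y+l\tau\mathbf e_d$ both lie in the support of $\chi$, with $1\le l\le m+2$. The two arguments of $p$ then differ by a number in $(3l\nu,5l\nu)\subset(\nu,1-\nu)$, so they cannot both lie in $[0,\nu]+\mathbf Z$.

It follows that $\psi^{\langle q'-1\rangle}$ is smooth, with derivatives of order $j$ bounded by $C_jR^j$. Interpolation gives (a). Moreover, $\|\psi\|_{q'}$ is a fixed multiple of $\|\psi_0\|_{q'}$, which has a positive limit as $R\to\infty$.

For (b), let $P(t)$ be the integral of $\psi_0$ over the hyperplane $\omega\cdot x=t$. Write $x=t\omega+y$ with $y\perp\omega$. Then $|x+2\mathbf e_d|^2=(t+2\omega_d)^2+|y-y_0|^2$, with $y_0$ independent of $t$. Expand $p$ in its rapidly convergent Fourier series, which has no constant term, and apply the Fresnel bound
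$$\Big|\int_{\mathbf R^{d-1}}u(y)e^{i\lambda|y-y_0|^2}dy\Big|\le C|\lambda|^{-(d-1)/2}\|\hat u\|_{L_1}.$$
This gives $|P^{(j)}|\le C_jR^{j-(d-1)/2}$, uniformly in $\omega$.

The corresponding hyperplane integral of $\psi$ is a difference of $P$ of order $m+2$ with step $\tau\omega_d$. It therefore equals $V^{(m)}(t)$, where
$$V(t)=(-\tau\omega_d)^{m+2}\int_{[0,1]^{m+2}}P''\big(t+\tau\omega_d(s_1+\dots+s_{m+2})\big)\,ds .$$
For large $R$, the function $V$ is supported in $(-1/4,1/4)$, and
$$\langle\psi,g\rangle=\int V^{(m)}G,\qquad|V^{(m-j)}|\le C\omega_d^2R^{-j-(d-1)/2}\quad(0\le j\le m).$$
Constant units give zero. For the others normalize $\|g\|_q=1$, so that $\|G\|_{L_q(-1/2,1/2)}\le C$.

*Type B.* Truncate $G$ at the levels $\pm R^{1/q}$. The truncation has variation at most $CR^{1/q}$, and the remainder has $L_1(-1/2,1/2)$ norm at most $CR^{-1/q'}$. After integrating the truncated term by parts, both terms are at most $C\omega_d^2R^{-(d-1)/2-1/q'}$. This is (4).

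*Type S.* Since $G$ is monotone, its variation on $[-1/4,1/4]$ is at most $C$. One integration by parts gives (4).

*Type P.* We may write $G(t)=w(t-b)_+^k$, and then $\langle\psi,g\rangle=\pm k!\,wV(b)$. This vanishes unless $|b|<1/4$, in which case $|w|\le C$. ∎

By (2)–(4), a single unit removes at most the fraction $CR^{-q'\rho}$ of $\|f_R\|_q^q$. This argument cannot be iterated, because the first unit spoils the exact fit outside $D_0$. The remedy comes from the factor $1-1/n$ in (1). If the target also contains one large unit, every stage is spent restoring the part of that unit which the factor has removed.

**Theorem 3.2** *Let $r>0$. For every large $N$ there is $f\in W_2^r$ such that the fixed step algorithm, with any $\eta\ge1$, satisfies*
$$\|f-h_N\|_q\ge cN^{-\gamma_1},\qquad\gamma_1=\frac{(q-1)r}{(q-1)r+\rho}=\frac{q\gamma_0}{1+q\gamma_0}.$$
*At each of the first $N$ stages the minimizer exists and is unique, and $h_1=\dots=h_N$.*

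**Proof** Suppose first that $\sigma$ is not the threshold function. Then there is a smooth unit $f_0$, depending on $x_1$ only, with $\partial_1f_0>0$ on $K$. Scale it so that $2f_0\in W_2^r$ and $\|f_0\|_q\le1$. Put $f=f_0+f_R$ and $A=K\setminus D_0$.

For a unit $g=G(\omega\cdot x)$, write $v=g-f_0$ and $z=\|v\|_{L_q(A)}$. We claim that
$$|\langle\psi,v\rangle|\le CR^{-\rho}z^q,\qquad\text{and}\qquad z=0\ \text{ only if }\ v=0.\tag{5}$$

Fix a nonzero smooth $\varphi\ge0$ supported in the interior of $A$. The vector $u=\omega_d\mathbf e_1-\omega_1\mathbf e_d$ is orthogonal to $\omega$, so $\langle g,\partial_u\varphi\rangle=0$. Hence
$$\langle v,\partial_u\varphi\rangle=\omega_d\langle\partial_1f_0,\varphi\rangle,$$
which gives $|\omega_d|\le Cz$. By (3), $\|g\|_q\le C(1+z)$. By (4), $\langle\psi,f_0\rangle=0$, and
$$|\langle\psi,v\rangle|\le CR^{-\rho}\min(1,z^2)(1+z)\le CR^{-\rho}z^q,$$
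because $1\le q\le2$. If $z=0$, then $\omega_d=0$. In that case $v$ is independent of $x_d$ and vanishes on $A$, so $v=0$. This proves (5).

For the threshold function, take $f_0$ to be a small positive constant. If $g$ is constant on $D_0$, then $\langle\psi,v\rangle=0$. Otherwise $g$ vanishes on a part of $A$ of measure at least $c$, so $z\ge c$ and (4) again gives the inequality in (5). Here $v$ is a function of $\omega\cdot x$, so it vanishes on $A$ only if $v=0$.

Now suppose that $n=1$, or that $n\le N$ and $h_{n-1}=f_0$. Choosing $g$ at stage $n$ leaves the residual $f_R-v/n$. By (2) and (5),
$$\|f_R\|_q^q-\|f_R-v/n\|_q^q\le\big(Cn^{q-1}R^{-(q-1)r-\rho}-1\big)(z/n)^q .$$
Choose $R$ so that $R^{(q-1)r+\rho}=2CN^{q-1}$. The right side is then negative unless $v=0$. Hence $g=f_0$ is the unique minimizer and $h_n=f_0$. By induction, $\|f-h_N\|_q=\|f_R\|_q\ge cR^{-r}\ge cN^{-\gamma_1}$. ∎

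The proof uses only that $f_0$ is among the permitted units. It therefore applies equally when the bound is placed on the output weight, as in [10].

**Corollary 3.3** *Let $1<q<2$, and consider the fixed step algorithm.*

*(i) For types S and P, $r=\rho$ and $\eta\ge C$, the worst-case error over $W_2^r$ has exact order $N^{-(1-1/q)}$.*

*(ii) For all three types and $\eta\ge1$, the worst-case rate $N^{-r/d+\varepsilon}$ fails for small $\varepsilon>0$ whenever*
$$r>\frac d2-\frac{(2-q)(dq-1)}{2q(q-1)}.$$
*If $q\le4/3$, this includes every $r>0$.*

**Proof** At $r=\rho$ we have $\gamma_0=\gamma_1=1/q'$, which gives (i). Next, $\gamma_1<r/d$ exactly when $r>d-\rho/(q-1)$. This threshold is largest for type B, where it equals the displayed expression. For $q\le4/3$ it is negative, since $\rho-d(q-1)\ge7/2-2q-1/q>0$. ∎

## 4 Lower bound for general greedy algorithms

A descent algorithm need not shrink its earlier units, so one large unit cannot occupy it. We use instead $N$ units supported on disjoint caps of the ball. This requires a further assumption.

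**Assumption A.** The activation is positive on an interval with left endpoint $0$ and vanishes elsewhere. For some $\kappa\ge1$, the function $\sigma^{1/\kappa}$ is concave on that interval. The restriction of $\sigma$ to some neighborhood of $0$ belongs to $H^r$.

For $k>r-1/2$, this holds for $t_+^k$. If also $k\ge1$, it holds for the sigmoid $\min(t_+,1)^k$ and the bump $(t(1-t))_+^k$. It then also holds for the B-spline of degree $k$, which measures parallel sections of a cube, so that its $k$th root is concave by the Brunn–Minkowski inequality.

**Theorem 4.1** *Let Assumption A hold, and put*
$$\beta=\frac{2qr+2-q}{d-1},\qquad\gamma_2=\gamma_0\,\frac{1+\beta}{1+q\gamma_0}.$$
*For every large $N$ there is $f\in W_2^r$ such that*
$$\|f-h_N\|_q\ge c\,\big(N\log^{d-1}N\big)^{-\gamma_2}$$
*for every descent algorithm, with rule (E) or (C), and for the fixed step algorithm with every $\eta$.*

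Since $\rho=d/2+O(1)$, comparison with Proposition 2.1 gives the following.

**Corollary 4.2** *Fix $1<q<2$, $r>0$ and an activation satisfying Assumption A. Consider line search or full refitting, with rule (E) or (C), or the fixed step algorithm with $\eta=\infty$. For large $d$, the worst-case error over $W_2^r$ lies between $N^{-\gamma_2-o(1)}$ and $CN^{-\gamma_0}$, and both $\gamma_0$ and $\gamma_2$ are of the form*
$$2\Big(1-\frac1q\Big)\,\frac rd\,\Big(1+O\Big(\frac1d\Big)\Big).$$

For example, take the hat function, $q=3/2$, $r=1$ and $d=100$. The exponent lies between $0.668/d$ and $0.686/d$, whereas training in $L_2$ achieves $1/d$.

We prepare the proof with two lemmas. Choose unit vectors $\omega^1,\dots,\omega^N$ such that the sine of the angle between any two is at least $c_2N^{-1/(d-1)}$. Put
$$L=\log N,\qquad\delta=c_2N^{-1/(d-1)}/L,\qquad D_j=\{x\in K:\ \omega^j\cdot x>1-\delta^2\}.$$
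For large $N$, the caps $D_1,\dots,D_N$ and the ball $D_0$ are disjoint. Each cap has volume $M\asymp\delta^{d+1}$.

A *slab* is a set $\{x\in K:\omega\cdot x\in I\}$, where $I$ is an interval. We call a slab *local* if it meets exactly one cap and misses $D_0$, and *spread* otherwise.

**Lemma 4.3** *Every spread slab $S$ satisfies $\sum_{j=1}^N|S\cap D_j|\le CL^{-d}|S|$.*

**Proof** Let $S$ have direction $\omega$, and let $\vartheta_j$ be the sine of the angle between $\omega$ and $\omega^j$. The section $\omega\cdot x=s$ of $K$ is a $(d-1)$-dimensional ball of radius $t=\sqrt{1-s^2}$.

Suppose that $x=s\omega+y\in D_j$, with $y\perp\omega$. Then $|x-\omega^j|\le2\delta$ and $|x|^2\ge1-2\delta^2$. Thus $y$ lies within $2\delta$ of the projection of $\omega^j$ onto $\omega^\perp$, and $t^2-2\delta^2\le|y|^2\le t^2$. In particular,
$$|t-\vartheta_j|\le4\delta.\tag{6}$$

Call $D_j$ *far* if $\vartheta_j\ge L\delta/4$. For a far cap, the points $y$ above lie in the intersection of a ball of radius $2\delta$ with a shell of radius $t\asymp\vartheta_j$ and thickness at most $2\delta^2/t$. This intersection has measure at most $C\delta^d/t$. Hence $D_j$ occupies at most the fraction $C(\delta/\vartheta_j)^d$ of any section. By separation, at most $C2^{i(d-1)}$ caps have $\vartheta_j\le2^iL\delta$. Summing over dyadic ranges, we find that the far caps together occupy at most the fraction $CL^{-d}$ of any section.

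The sine of the angle is a metric on lines, so at most one cap is not far. If there is such a cap, all the others have $\vartheta_j\ge3L\delta/4$. Suppose that $S$ meets this cap. Being spread, $S$ also meets another cap or $D_0$. By (6), it then contains sections of all radii between $L\delta/3$ and $2L\delta/3$. Therefore $|S|\ge c(L\delta)^{d+1}\ge cL^{d+1}M$, which accounts for the remaining cap. ∎

Under Assumption A, the set $S$ on which a unit $g$ is nonzero is a slab, and so is every set $\{|g|>t\}$, $t>0$. We call $g$ local or spread according to $S$. By concavity, $|g|\ge2^{-\kappa}|g(x)|$ on $(x+S)/2$ for every $x\in S$. Hence
$$\|g\|_\infty|S|^{1/q}\le C\|g\|_q.\tag{7}$$
Fix a small $s_0>0$ and define the units
$$\phi_j(x)=\sigma\big(s_0(\omega^j\cdot x-1+\delta^2)/\delta^2\big).$$
The unit $\phi_j$ is positive on $D_j$ and zero almost everywhere else in $K$. All these units have the same norm, and (7) gives $\|\phi_j\|_q\asymp M^{1/q}$.

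A spread unit may cross a great many caps. We choose signs so that their contributions cancel.

**Lemma 4.4** *Let $\mathcal A\subset[0,1]^N$ have at most $2N$ elements. There are signs $\xi_j=\pm1$ such that, for every $a\in\mathcal A$ and every spread unit $g$,*
$$\Big|\Big\langle\Big(\sum_j\xi_ja_j\phi_j\Big)^{\langle q-1\rangle},g\Big\rangle\Big|\le C(\log N)^{-1/2}\,\|\phi_1\|_q^{q-1}\|g\|_q .$$

**Proof** The function paired with $g$ is $\Psi_a=\sum_j\xi_j(a_j\phi_j)^{q-1}$, and it is bounded by $C$. Take independent random signs. For a fixed slab $S'$, the integral $\int_{S'}\Psi_a$ is a Rademacher sum with coefficients at most $C|S'\cap D_j|$.

Discretizing directions and endpoints gives a family of at most $N^C$ slabs, such that every slab differs from one of them by a set of measure at most $M/N$. Apply Hoeffding's inequality and a union bound over this family and $\mathcal A$. We obtain signs such that, for all $a\in\mathcal A$ and all slabs $S'$,
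$$\Big|\int_{S'}\Psi_a\Big|\le C\sqrt{\log N}\,\Big[\Big(\sum_j|S'\cap D_j|^2\Big)^{1/2}+\min\Big(\frac MN,|S'|\Big)\Big].$$
For $|S'|<M/N$ we have used the trivial bound $C|S'|$.

Let $S=\{g\ne0\}$ and $S'\subset S$. Since $q\le2$, Lemma 4.3 bounds the first term in brackets by
$$\Big(\sum_j|S\cap D_j|^q\Big)^{1/q}\le CM^{1/q'}L^{-d/q}|S|^{1/q}.$$
The second term is at most $(M/N)^{1/q'}|S|^{1/q}$. Since $d/q\ge1$ and $L=\log N$, we obtain
$$\Big|\int_{S'}\Psi_a\Big|\le C(\log N)^{-1/2}M^{1/q'}|S|^{1/q}.$$
The unit $g$ has constant sign. Take $S'=\{|g|>t\}$, integrate over $0<t<\|g\|_\infty$, and apply (7). ∎

**Proof of Theorem 4.1** *The target.* Let $\lambda_j=1-j/(2N^2)$. For $1\le n,j\le N$, define
$$a_{n,j}=\begin{cases}\lambda_j,&j\ge n,\\0,&j<n,\ \text{for descent algorithms},\\(1-j/n)\lambda_j,&j<n,\ \text{for the fixed step algorithm}.\end{cases}$$
The $\lambda_j$ decrease and $\lambda_n>1-1/n$. So in both cases, $a_{n,j}$ attains its maximum over $j$ only at $j=n$. Take signs from Lemma 4.4 for these $2N$ vectors, and put
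$$f=\mu\sum_{j=1}^N\xi_j\lambda_j\phi_j+f_R,\qquad\mu=c_3\delta^{2r-1}.$$

To bound the Sobolev norm, extend each $\phi_j$ beyond $K$ using a smooth cutoff at scale $\delta^2$ along $\omega^j$ and at scale $\delta$ in the orthogonal directions. By Assumption A, these extensions are rescaled copies of one function in $H^r$. The cutoffs have disjoint supports. Hence, for integer $s\ge0$, the map that cuts off, rescales and sums $N$ functions has norm at most $C_s\delta^{-2s+(d+1)/2}$ from $\ell_2(H^s)$ to $H^s$. By interpolation the same holds for $s=r$. Since $N\delta^{d-1}\le1$, the extended sum $\sum_j\xi_j\lambda_j\phi_j$ has $H^r$ norm at most
$$C\delta^{-2r}(N\delta^{d+1})^{1/2}\le C\delta^{1-2r}.$$
Thus $f\in W_2^r$ if $c_3$ is small.

Put $\Gamma=\mu\|\phi_1\|_q$. Then
$$\Gamma^q\asymp\delta^{(d-1)(1+\beta)}\asymp(N\log^{d-1}N)^{-(1+\beta)}.$$
Define $R$ by $R^{-r-\rho/(q-1)}=\theta\Gamma$, where $\theta$ is a small constant fixed below. It follows that
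$$R^{-r}\asymp(N\log^{d-1}N)^{-\gamma_2}.$$
It therefore suffices to prove $\|f-h_N\|_q\ge cR^{-r}$.

*The first $N$ stages.* For the fixed step algorithm, assume for now that $\eta\ge N\Gamma$. Define
$$e_n=\mu\sum_j\xi_ja_{n,j}\phi_j+f_R .$$
We show by induction that $e_n$ is the residual entering stage $n$. This means $e_n=f-h_{n-1}$ for a descent algorithm, and $e_n=f-(1-1/n)h_{n-1}$ for the fixed step algorithm. The case $n=1$ is clear. For the induction step it suffices to show that
$$f-h_n=e_n-\mu\xi_n\lambda_n\phi_n.\tag{8}$$

This outcome is available to every algorithm, and it lowers $\|e_n\|_q^q$ by $(\lambda_n\Gamma)^q\ge\Gamma^q/4$. Any other candidate leaves a residual of the form $e_n-g$ for some unit $g$. The only exception is that a descent algorithm may also alter the residual on $D_1,\dots,D_{n-1}$, where its $e_n$ already vanishes.

Suppose that $g$ is local and meets $D_j$. It can improve the fit only on $D_j$, so it lowers $\|e_n\|_q^q$ by at most $(a_{n,j}\Gamma)^q$. The value $(\lambda_n\Gamma)^q$ is reached only by (8). Likewise, Hölder's inequality gives
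$$|\langle e_n^{\langle q-1\rangle},g\rangle|\le(\lambda_n\Gamma)^{q-1}\|g\|_q,$$
with equality exactly when $g$ is a multiple of $\phi_n$.

Suppose that $g$ is spread. By Lemma 4.4 and (4),
$$|\langle e_n^{\langle q-1\rangle},g\rangle|\le C\big((\log N)^{-1/2}+\theta^{q-1}\big)\Gamma^{q-1}\|g\|_q\le\tfrac18\Gamma^{q-1}\|g\|_q$$
for small $\theta$ and large $N$. Rule (C) therefore selects a multiple of $\phi_n$, and the subsequent minimization gives (8).

For the other rules, let $A=K\setminus(D_0\cup\dots\cup D_N)$. By (3), (7) and Lemma 4.3, a spread unit satisfies $\int_A|g|^q\ge\frac12\|g\|_q^q$. By (2), it lowers $\|e_n\|_q^q$ by at most
$$\tfrac14\Gamma^{q-1}\|g\|_q-\tfrac12\|g\|_q^q<\tfrac14\Gamma^q .$$
Refitting does not affect this estimate, because for a descent algorithm the set $\Omega$ in (2) avoids $D_1,\dots,D_{n-1}$. This proves (8).

Consequently $h_N$ vanishes on $D_0$, and $\|f-h_N\|_q\ge\|f_R\|_q\ge cR^{-r}$.

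*Small weight bounds.* It remains to treat the fixed step algorithm with $\eta<N\Gamma$. Here $h_N\in\mathrm{co}\,\mathcal H_\eta$, so (4) gives
$$|\langle\psi,h_N\rangle|\le CN\Gamma R^{-\rho}\le CNR^{-q'\rho}R^{-r}.$$
We have $R^{q'\rho}\ge cN^{(1+\beta)/(1+q\gamma_0)}$ and $q\gamma_0<2r/(d-1)<\beta$. The right side is therefore $o(R^{-r})$. On the other hand, $\langle\psi,f\rangle=\langle\psi,f_R\rangle\ge cR^{-r}$ and $\|\psi\|_{q'}\le C$. Hence $\|f-h_N\|_q\ge cR^{-r}$ in this case as well. ∎

## 5 Discussion

For $q<2$, the $L_q$ norm is weaker than the $L_2$ norm, so the approximation problem is no harder. Nevertheless, greedy training in the weaker norm can lose a power of the network size. For the fixed step algorithm with sigmoids or rectified powers, we have found the exact order at the smoothness $r=\rho$. Under Assumption A we have found the exponent up to a relative error $O(1/d)$, and to this accuracy line search and full refitting gain nothing. The question of [10] about optimality for every $q$ thus has a negative answer for these algorithms, when they work in the norm in which they are judged.

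The results have several limits. The targets depend on $N$, so the bounds concern the worst case over the class, as does the theorem of [10]. They do not apply to training in $L_2$ followed by evaluation in $L_q$, nor to $q>2$. Rule (C) uses normalized units, so there is no conflict at $q=2$ with the optimal rates of [11], which are proved for unnormalized units. Assumption A excludes the logistic function, for which we treat only the fixed step algorithm.

The main open problem is the exact exponent for fixed $d$ and $r<\rho$. For the fixed step algorithm with large $\eta$, it lies between $\gamma_0$ and $\gamma_1<q\gamma_0$. Closing this gap seems to require understanding how quickly the algorithm recovers once the region of exact fit has been disturbed.

## References

[1] A.R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39:930–945, 1993.

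[2] A.R. Barron, A. Cohen, W. Dahmen, and R.A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 36:64–94, 2008.

[3] R.A. DeVore and V.N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[4] S. Dilworth, G. Garrigós, E. Hernández, D. Kutzarova, and V. Temlyakov. Lebesgue-type inequalities in greedy approximation. *J. Funct. Anal.*, 280, 2021.

[5] M.J. Donahue, L. Gurvits, C. Darken, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constr. Approx.*, 13:187–220, 1997.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 2016.

[7] L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

[8] Y. Li. A new analysis of empirical interpolation methods and Chebyshev greedy algorithms. *SIAM J. Numer. Anal.*, 2025.

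[9] T. Mao, J.W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

[10] R. Meir and V. Maiorov. On the optimality of incremental neural network algorithms. In *Advances in Neural Information Processing Systems 11*. MIT Press, 1999.

[11] J.W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 68, 2022. arXiv:2106.15000.

[12] V. Temlyakov. *Greedy Approximation*. Cambridge University Press, 2011.

[13] Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. Preprint, arXiv:2612.28766, 2026.
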